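\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\nR}[1]{\|#1\|_{(R)}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Br}{Br}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}
\title{A sharp condition for monotonicity of the $\ell_1$ penalized least-squares path for most observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Duan, Soussen, Brie, Idier and Wang proved that the number of nonzero entries of the LASSO solution grows monotonically as the penalty decreases, provided that the inverse Gram matrix is diagonally dominant. We extend their theorem to every dictionary of full column rank. To the inverse Gram matrix we attach an easily computed number $R$, its dominance radius, which is infinite exactly under diagonal dominance. For a fixed dictionary with $n$ columns, the proportion of directions of the observation whose solution path is not monotone lies between $e^{-C(1+R^2)}$ and $Cn^4e^{-cR^2}$, where the constants depend only on the condition number. Hence, for well-conditioned dictionaries, the $\ell_1$ norm of the off-diagonal entries in the dominance condition can be replaced by a multiple of $\sqrt{\log n}$ times their $\ell_2$ norm, at the cost of a vanishing proportion of observations. The order $\sqrt{\log n}$ is optimal. The proof rests on a dimension-free entropy inequality for the sign pattern of the solution. We compare the condition with the coherence condition of Donoho and Tsaig and with the positive cone condition, and we transfer the result to penalties of total variation type.
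\end{abstract}

\section{Introduction}
Given a dictionary $A\in\R^{m\times n}$ and an observation $y\in\R^m$, the LASSO \cite{Tib96} in penalized form is
\begin{equation}\label{lasso}
u(\lambda)=\argmin_u\Big\{\tfrac12\|y-Au\|^2+\lambda\|u\|_1\Big\},\qquad\lambda>0 .
\end{equation}
When $A$ has full column rank, the \textbf{solution path} $\lambda\mapsto u(\lambda)$ is continuous and piecewise linear. The Homotopy algorithm \cite{OPT00} follows it from $\lambda=\infty$ downwards, adding indices to the active set and sometimes removing them. We call the path \textbf{monotone} if every $|u_i(\lambda)|$ is a nonincreasing function of $\lambda$. In that case no index is ever removed, the number of nonzero entries grows as $\lambda$ decreases, and Homotopy needs at most $n$ steps, as does LARS \cite{EHJT04}.

Duan \emph{et al.} \cite[Theorem 1]{Duan11} showed that the number of nonzero entries grows in this way if $H=(A^TA)^{-1}$ is diagonally dominant (DD). Their proof gives a monotone path. They also identified strict diagonal dominance with the positive cone condition of Efron \emph{et al.} \cite{EHJT04}; see \cite{Duan12}, and \cite{HTTW07} for a study of monotone paths. The same hypothesis underlies the boundary lemma of Tibshirani and Taylor \cite{TT11} and the guarantee for the strong screening rules \cite{Strong12}. These results hold for every $y$, but they are silent as soon as one row of $H$ violates dominance. The hypothesis is also severe: a Gaussian dictionary needs order $n^2$ rows to satisfy it.

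Other results restrict the part of the path under study or weaken the conclusion. Donoho and Tsaig \cite{DT08} exclude removals for noiseless signals of sparsity at most $(1+1/\mu)/2$, where $\mu$ is the coherence. For Gaussian dictionaries, Su \cite[Theorem 3]{Su18} excludes removals until order $\sqrt{m/\log n}$ variables have entered. Mousavi, Maleki and Baraniuk \cite{MMB18} show that the limiting fraction of nonzero entries is monotone, which does not exclude individual removals.

In this paper the dictionary is fixed, and we ask how likely the whole path is to be monotone. The answer is governed by one number $R(H)\in(0,\infty]$, with $R(H)=\infty$ exactly when $H$ is DD. If $y$ has a uniformly distributed direction and $H$ has condition number $\kappa$, then
\begin{equation}\label{main}
e^{-C_\kappa(1+R(H)^2)}\;\le\;\Prob(\text{the path is not monotone})\;\le\;C(\kappa n)^4e^{-cR(H)^2/\kappa^7}.
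\end{equation}
The theorem of \cite{Duan11} corresponds to $R(H)=\infty$. The upper bound remains small for matrices that violate diagonal dominance by a factor of order $\sqrt{n/\log n}$. We know of no earlier estimate of this kind for a fixed dictionary.

The definition of $R(H)$ is modelled on Montgomery-Smith's description of the tails of sums of independent signs \cite{MS90}. The difficulty here is that the signs of $u(\lambda)$ are dependent, and the coefficients that multiply them in the slope of the path depend on the active set.

Section~\ref{sec2} introduces the condition and proves both sides of (\ref{main}). Section~\ref{sec3} relates it to earlier conditions, Section~\ref{sec4} treats penalties of total variation type, and Section~\ref{sec5} concludes. Two lemmas are proved in the appendices.

\section{Sufficient condition and its converse}\label{sec2}
\begin{definition}
Let $H\in\R^{n\times n}$ be symmetric positive definite, and let $g_i$ be its $i$-th row with the diagonal entry replaced by $0$. For $R>0$ put
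\[
\nR{v}=\max\{\|v\|_\infty,\ \|v\|/R\}.
\]
We call $H$ \textbf{$R$-dominant} if $|g_i^Tv|\le h_{ii}\nR{v}$ for all $i$ and all $v\in\R^n$. The \textbf{dominance radius} $R(H)$ is the supremum of such $R$.
\end{definition}

The condition becomes stronger as $R$ grows, and a finite supremum is attained. For $R\ge\sqrt n$ it reads $\|g_i\|_1\le h_{ii}$, which is DD. The Cauchy--Schwarz inequality gives
\begin{equation}\label{l2}
R(H)\ge\min_i h_{ii}/\|g_i\| .
\end{equation}

\begin{definition}[Notations]
The symbol $\|\cdot\|$ denotes the Euclidean or the spectral norm. The letters $c,C$ denote positive absolute constants, and $c_\kappa,C_\kappa$ positive constants depending only on $\kappa$; they may change from line to line. In this section $A$ has full column rank, $G=A^TA$, $H=G^{-1}$, and $x=HA^Ty$ is the least-squares solution.

A \textbf{pattern} is a vector $\sigma\in\{-1,0,1\}^n$. Its support is denoted by $I$ and the complement of $I$ by $J$. For $k\in I$, the pattern $\sigma^k$ is obtained by setting $\sigma_k$ to zero. We write $\sigma(\lambda)=\sgn u(\lambda)$.
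\end{definition}

\begin{definition}
The pair $(A,y)$ is \textbf{$\kappa$-regular} if $A$ is deterministic, $x$ is a centered Gaussian vector with covariance $\Sigma$, and both $H$ and $\Sigma$ have condition number at most $\kappa$.
\end{definition}

If $y$ is white Gaussian, then $\Sigma$ is proportional to $H$, and $\kappa$ can be taken to be the condition number of $G$. Monotonicity depends only on the direction of $y$, so this case covers the uniform measure on the sphere. The same $\kappa$ works for $y=A\tilde u+e$ with $\tilde u$ and $e$ independent white Gaussian vectors, at any signal-to-noise ratio.

Multiplying $A$ or $y$ by a positive constant only rescales $u$ and $\lambda$. In the lemmas and proofs of this section and of the appendices we therefore assume
\begin{equation}\label{norm}
\Id\preceq H\preceq\kappa\,\Id,\qquad\Id\preceq\Sigma\preceq\kappa\,\Id .
\end{equation}
With $\xi=A^T(y-Au)$, the optimality condition for (\ref{lasso}) is
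\begin{equation}\label{kkt}
x=u+H\xi,\qquad\xi\in\lambda\,\partial\|u\|_1 .
\end{equation}
For a prescribed pattern these constraints are convex in $(u,\xi,\lambda)$, so each pattern occupies an interval of values of $\lambda$. Define $w=w(\sigma)$ and $d=d(\sigma)$ by
\begin{equation}\label{wd}
w_I=\sigma_I,\qquad d=Hw,\qquad d_J=0 .
\end{equation}
Inside the interval of $\sigma$, (\ref{kkt}) gives $\xi'(\lambda)=w$ and $u'(\lambda)=-d$. The path is therefore monotone if every pattern on it satisfies $\sigma_id_i\ge0$ for all $i$.

\subsection{Preliminary lemmas}
For a positive random variable $f$ let $\Ent f=\E[f\log f]-\E f\log\E f$. For $a,b>0$ let $\Br(a,b)=a\log(a/b)-a+b$. Our main tool requires no dominance.

\begin{lemma}[Entropy inequality for the pattern]\label{lem:ent}
Let $(A,y)$ be $\kappa$-regular, fix $\lambda>0$, and let $\sigma=\sigma(\lambda)$. For every $f:\{-1,0,1\}^n\to(0,\infty)$,
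\[
\Ent f(\sigma)\le3\kappa^3\,\E\sum_{k\in I}\Br\big(f(\sigma),f(\sigma^k)\big).
\]
\end{lemma}

\begin{lemma}[From one value of $\lambda$ to the whole path]\label{lem:path}
Let $(A,y)$ be $\kappa$-regular, let $\varepsilon>0$, and let $\mathcal S$ be a set of patterns such that $\Prob(\sigma(\lambda)\in\mathcal S)\le\varepsilon$ for each $\lambda>0$. Then
\[
\Prob\big(\sigma(\lambda)\in\mathcal S\text{ for some }\lambda>0\big)\le C\kappa^4n^3\varepsilon^{1/3}.
\]
\end{lemma}

These two lemmas are proved in the appendices. The next three are deterministic.

\begin{lemma}[Splitting a row]\label{lem:split}
A vector $g$ satisfies $|g^Tv|\le h\nR{v}$ for all $v$ if and only if
\[
g=q+\theta b\quad\text{with}\quad\theta\ge0,\quad\|q\|_1+\theta\le h,\quad\nR{b}\le R^{-2}.
\]
\end{lemma}
\begin{proof}
Such a splitting is sufficient, since $|b^Tv|\le\|v\|/R\le\nR{v}$. Conversely, if $g$ has at most $R^2$ nonzero entries, the test vector $v=\sgn g$ gives $\|g\|_1\le h$, and we take $\theta=0$, $b=0$. Otherwise there is $\tau>0$ such that the vector $v$ with entries $v_k=\sgn(g_k)\min\{1,|g_k|/\tau\}$ has $\|v\|=R$. Take $q=g-\tau v$, $\theta=\tau R^2$ and $b=v/R^2$. Then $\|q\|_1+\theta=g^Tv\le h$.
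\end{proof}

The proof shows that one test vector per row, obtained by sorting the row, decides $R$-dominance.

For the next two lemmas let $H$ be $R$-dominant, and fix splittings $g_i=q_i+\theta_ib_i$ with $\|q_i\|_1+\theta_i\le h_{ii}$. For use in Section~\ref{sec3} we allow further vectors $b_{n+1},\dots,b_N$ with $\nR{b_j}\le R^{-2}$. Put
\[
Y_j(\sigma)=b_j^Tw(\sigma),\qquad B(\sigma)=\max\{1,|Y_1(\sigma)|,\dots,|Y_N(\sigma)|\}.
\]

\begin{lemma}[Maximum principle]\label{lem:max}
Every pattern satisfies $\|w\|_\infty\le B$ and $\|d\|_\infty\le2\kappa B$. If $B=1$, then $\sigma_id_i\ge0$ for all $i$.
\end{lemma}
\begin{proof}
Suppose that $W=\|w\|_\infty>B$, and let $T=\{i:|w_i|=W\}$. Then $T\subseteq J$, so for $i\in T$,
\[
h_{ii}W=|g_i^Tw|\le\sum_k|q_{ik}||w_k|+\theta_iB\le(\|q_i\|_1+\theta_i)W\le h_{ii}W .
\]
Equality forces $\theta_i=0$, and forces $g_i=q_i$ to be supported in $T$. Thus $H_{TT}w_T=d_T=0$, which contradicts positive definiteness.

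Hence $\|w\|_\infty\le B$, and so $|d_i-h_{ii}w_i|=|g_i^Tw|\le h_{ii}B$ for every $i$. Both remaining claims follow.
\end{proof}

\begin{lemma}[Deleting one index]\label{lem:del}
For every pattern $\sigma$ and every $j\le N$ there are numbers $c_{jk}\ge0$, $k\in I$, such that $|Y_j(\sigma)-Y_j(\sigma^k)|\le B(\sigma)c_{jk}$ and
\begin{equation}\label{flat}
\Big(\sum_{k\in I}(e^{sc_{jk}}-1)^2\Big)^{1/2}\le\frac{10\kappa^2s}{R}\qquad\text{for }0\le s\le\frac{R^2}{4\kappa^2}.
\end{equation}
\end{lemma}
\begin{proof}
Write $b=b_j$. Let $\rho$ be the $k$-th column of $(G_{II})^{-1}$, extended by zeros. Since $G\preceq\Id$, we have $\rho_k\ge1$. Using $w=Gd$, one checks from (\ref{wd}) that $d(\sigma^k)=d-(d_k/\rho_k)\rho$.

The vector $G\rho$ equals the $k$-th unit vector on $I$, and $(HG\rho)_J=0$. So its $J$ part is $-(H_{JJ})^{-1}H_{Jk}$, and
\[
Y_j(\sigma)-Y_j(\sigma^k)=\frac{d_k}{\rho_k}\,t_k,\qquad t=b_I-H_{IJ}(H_{JJ})^{-1}b_J .
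\]
By Lemma~\ref{lem:max} we may take $c_{jk}=2\kappa|t_k|$.

Let $M=\Id-H/\kappa$. Then $\|M\|\le1-1/\kappa$, and $R$-dominance gives
\[
|(Mv)_i|\le(1-h_{ii}/\kappa)|v_i|+|g_i^Tv|/\kappa\le\nR{v}.
\]
Thus $M$ does not increase $\nR{\cdot}$, and neither do the coordinate projections $P_I$ and $P_J$. The Neumann series for $(H_{JJ})^{-1}$ yields $t=\sum_{r\ge0}t^{(r)}$ with $t^{(r)}=P_I(MP_J)^rb$, where
\[
\|t^{(r)}\|_\infty\le R^{-2},\qquad\|t^{(r)}\|\le e^{-r/\kappa}/R .
\]
Put $s'=2\kappa s\le R^2/(2\kappa)$. Telescoping over the partial sums of $\sum_r|t_k^{(r)}|$ gives
\[
e^{s'|t_k|}-1\le\sum_{r\ge0}s'|t_k^{(r)}|\,e^{(r+1)/(2\kappa)} .
\]
By the triangle inequality, the left side of (\ref{flat}) is at most
\[
\frac{s'}{R}\,e^{1/2}\sum_{r\ge0}e^{-r/(2\kappa)}\le\frac{s'}{R}\,e^{1/2}(2\kappa+1)\le\frac{5\kappa s'}{R}.\qedhere
\]
\end{proof}

\subsection{The sufficient condition}
\begin{theorem}\label{thm:upper}
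Let $(A,y)$ be $\kappa$-regular and let $H=(A^TA)^{-1}$ be $R$-dominant. With probability at least
\[
1-C(\kappa n)^4\exp(-cR^2/\kappa^7),
\]
the path of (\ref{lasso}) is monotone. In particular, the number of nonzero entries of $u(\lambda)$ then \textbf{increases} monotonically as $\lambda$ \textbf{decreases}. If $R(H)=\infty$, the conclusion holds for every $y$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:max}, the path is monotone if $B=1$ at all its patterns. If $H$ is DD, we take every $b_j=0$, and the last assertion follows. For the rest it suffices to prove, for any $N\ge n$, that
\begin{equation}\label{goal}
\Prob\big(B(\sigma(\lambda))>1\text{ for some }\lambda>0\big)\le C(\kappa N)^4\exp(-cR^2/\kappa^7).
\end{equation}
Set $p=R^2/(21600\,\kappa^7)$. By Lemma~\ref{lem:path}, (\ref{goal}) follows from
\begin{equation}\label{fixed}
\Prob\big(B(\sigma(\lambda))>1\big)\le2Ne^{-p/16}\qquad\text{for each }\lambda>0 .
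\end{equation}
We may assume $p>\log_2(2N)$, since (\ref{fixed}) is trivial otherwise.

\emph{Step 1: normalization.} The increments in Lemma~\ref{lem:del} contain the factor $B$, which is the quantity to be bounded. We divide by a smooth version of it:
\[
\beta=\Big(1+\sum_{j\le N}|Y_j|^p\Big)^{1/p},\qquad F_j=Y_j/\beta .
\]
Then $B\le\beta\le2B$ and $|F_j|\le1$. Each $F_j$ is an odd function of the pattern. Since $x$ is centered, $\sigma(\lambda)$ has a symmetric law, and so $\E F_j=0$. If $|F_j|<1/2$ for all $j$, then $\max_j|Y_j|<B$, which means $B=1$. By symmetry and a union bound, it remains to prove
\begin{equation}\label{tail}
\Prob(F_j\ge1/2)\le e^{-p/16}.
\end{equation}

\emph{Step 2: increments of $\beta$.} Fix a pattern $\sigma$. For $k\in I$ let $\delta_k=\beta(\sigma^k)/\beta(\sigma)-1$. By (\ref{flat}), $c_{jk}\le10\kappa^2/R\le1/2$, so $|\delta_k|\le N^{1/p}\max_jc_{jk}\le1$. Define
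\[
\omega_j=\max\{|F_j(\sigma)|,\tfrac12\}^p,\qquad\gamma_k=\sum_j\omega_j(e^{2pc_{jk}}-1).
\]
We have $\sum_j\omega_j\le1+N2^{-p}\le2$. We claim that
\begin{equation}\label{delta}
e^{p|\delta_k|/2}-1\le\gamma_k .
\end{equation}
Suppose first that $\delta_k\ge0$. The function $a\mapsto(a+c_{jk})^p-a^p$ is nondecreasing on $[0,\infty)$, so
\[
e^{p\delta_k/2}\le(1+\delta_k)^p\le1+\sum_j\big[(|F_j|+c_{jk})^p-|F_j|^p\big]\le1+\sum_j\omega_j\big[(1+2c_{jk})^p-1\big]\le1+\gamma_k .
\]
If $\delta_k<0$, convexity of the $\ell_p$ norm gives $|\delta_k|\le\sum_j|F_j|^{p-1}c_{jk}$. The weights $\frac12|F_j|^{p-1}$ are at most $\omega_j$, and by H\"older's inequality their sum is at most $\frac12N^{1/p}\le1$. Jensen's inequality then gives (\ref{delta}).

\emph{Step 3: increments of $F_j$.} We have
\[
\Delta_k:=|F_j(\sigma)-F_j(\sigma^k)|=\Big|\frac{Y_j(\sigma)-Y_j(\sigma^k)}{\beta(\sigma)}+F_j(\sigma^k)\delta_k\Big|\le c_{jk}+|\delta_k| .
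\]
For $0\le t\le p/4$, convexity of the exponential and (\ref{delta}) give
\[
e^{t\Delta_k}-1\le\frac{4t}{p}\big(e^{p\Delta_k/4}-1\big)\le\frac{2t}{p}\big[(e^{pc_{jk}/2}-1)+\gamma_k\big].
\]
Apply (\ref{flat}) with $s=2p$ and use $\sum_j\omega_j\le2$. For every pattern we obtain
\begin{equation}\label{grad}
\Big(\sum_{k\in I}(e^{t\Delta_k}-1)^2\Big)^{1/2}\le\frac{2t}{p}\cdot3\cdot\frac{20\kappa^2p}{R}=\frac{120\kappa^2t}{R}.
\end{equation}

\emph{Step 4: Herbst's argument.} For real $a$ and $h$,
\[
\Br(e^a,e^{a+h})=e^a(e^h-1-h)\le\tfrac12e^a(e^{|h|}-1)^2 .
\]
Lemma~\ref{lem:ent} and (\ref{grad}) therefore give, for $0<t\le p/4$,
\[
\Ent e^{tF_j}\le\frac{3\kappa^3}{2}\Big(\frac{120\kappa^2t}{R}\Big)^2\E e^{tF_j}=\frac{t^2}{p}\,\E e^{tF_j}.
\]
This says that $t^{-1}\log\E e^{tF_j}$ has derivative at most $1/p$. Its limit at $0$ is $\E F_j=0$, so $\log\E e^{tF_j}\le t^2/p$. Markov's inequality at $t=p/4$ proves (\ref{tail}).
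\end{proof}

\subsection{The converse}
\begin{theorem}\label{thm:lower}
Let $(A,y)$ be $\kappa$-regular. Suppose that $H$ is not $R$-dominant, so that $g_i^Tv\ge(1+\tau)h_{ii}$ for some $i$, some $\tau\in(0,1]$ and some $v$ with $\nR{v}\le1$. Then:
\begin{enumerate}
\item[(a)] with probability at least $e^{-C_\kappa(1+R^2)}$, the path is not monotone;
\item[(b)] with probability at least $(\tau/n)^{C_\kappa}e^{-C_\kappa(1+R^2)}$, there are $\lambda'<\lambda$ such that $u(\lambda')$ has fewer nonzero entries than $u(\lambda)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $g=g_i$ and $\mathcal E=\{g^T\sgn x\ge(1+\tau)h_{ii}\}$. By (\ref{kkt}), $\|x-u\|\le\kappa\sqrt n\,\lambda$. Hence, as long as $\kappa\sqrt n\,\lambda<\min_{k\ne i}|x_k|$, every $u_k$ with $k\ne i$ has the sign of $x_k$. In that range, $u_i$ is obtained by soft thresholding $x_i-\lambda g^T\sgn x$ at level $\lambda h_{ii}$. On $\mathcal E$ this has two consequences.
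\begin{itemize}
\item If $x_i<0$ and no entry of $x$ vanishes, then $|u_i|$ increases strictly with $\lambda$ near $0$.
\item If $0<x_i\le a$ and $\min_{k\ne i}|x_k|>2a\kappa\sqrt n/\tau$, then $u$ has $n$ nonzero entries at $\lambda=2a/\tau$. It has only $n-1$ at the smaller value $\lambda'=x_i/(g^T\sgn x)$.
\end{itemize}
We bound the probabilities of these events by a change of measure.

Let $T=\{i\}\cup\{k:|v_k|>1/2\}$, so that $|T|\le1+4R^2$, and let $U$ be the complement of $T$. The conditional covariance $\Sigma'$ of $x_U$ given $x_T$ has its spectrum in $[1,\kappa]$. Define a law $\nu$ for $x$ with the following independent components:
\begin{itemize}
\item $x_i$ is uniform on $[-1,0]$ in case (a), where we set $a=1$; in case (b) it is uniform on $[0,a]$, with $a\le1$ chosen below;
\item for $k\in T\setminus\{i\}$, $x_k$ is uniform on $[0,1]$ if $g_k\ge0$, and on $[-1,0]$ otherwise;
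\item $x_U\sim\mathcal N(\bar x,\Sigma')$, where $\bar x$ is chosen so that $\E_\nu\sgn x_k=v_k$ for $k\in U$.
\end{itemize}
Since $|v_k|\le1/2$ on $U$, we have $|\bar x_k|\le2\sqrt\kappa\,|v_k|$. The chain rule for relative entropy gives
\[
\KL(\nu\|\Prob)\le\log\frac1a+C_\kappa|T|+\tfrac12\E_\nu\|\bar x-\Sigma_{UT}(\Sigma_{TT})^{-1}x_T\|^2\le\log\frac1a+C_\kappa(1+R^2).
\]

Let $X=\sum_{k\in U}g_k(\sgn x_k-v_k)$. Under $\nu$, $X$ is centered, and $X\ge0$ implies $\mathcal E$ almost surely. If $g_U=0$, then $\nu(\mathcal E)=1$. Otherwise write $x_U=\bar x+Z+Z'$ with independent $Z\sim\mathcal N(0,\Sigma'-\Id)$ and $Z'\sim\mathcal N(0,\Id)$. Given $Z$, the signs are independent, and each has expected conditional variance at least $c_\kappa$. Thus $\E_\nu X^2\ge c_\kappa\|g_U\|^2$. The function $\E_\nu[X\mid Z]$ is $\|g_U\|$-Lipschitz in $Z$. Hoeffding's inequality given $Z$, together with Gaussian concentration in $Z$, yields $\E_\nu X^4\le C_\kappa\|g_U\|^4$. As $X$ is centered, H\"older's inequality gives
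\[
\nu(\mathcal E)\ge\nu(X>0)\ge\frac{(\E_\nu|X|)^2}{4\,\E_\nu X^2}\ge\frac{(\E_\nu X^2)^2}{4\,\E_\nu X^4}\ge c_0
\]
for some $c_0\in(0,1]$ depending only on $\kappa$.

In case (b) choose $a=c_0\tau/(8\kappa n^{3/2})$. Each $x_k$ with $k\ne i$ has density at most $1$ under $\nu$, so the requirement $\min_{k\ne i}|x_k|>c_0/(4n)$ fails with probability at most $c_0/2$. In both cases the desired event $\mathcal F$ has $\nu(\mathcal F)\ge c_0/2$. The standard inequality
\[
\nu(\mathcal F)\log\frac1{\Prob(\mathcal F)}\le\KL(\nu\|\Prob)+\log2
\]
completes the proof.
\end{proof}

Taking $R=R(H)$ in Theorem~\ref{thm:upper}, and letting $R$ decrease to $R(H)$ in Theorem~\ref{thm:upper}'s converse, Theorem~\ref{thm:lower}(a), proves (\ref{main}) when $R(H)$ is finite. When $R(H)=\infty$, all three terms vanish. By (\ref{l2}), for $n\ge2$ the path is monotone with probability at least $1-1/n$ whenever
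\begin{equation}\label{simple}
h_{ii}\ge C_\kappa\sqrt{\log n}\,\Big(\sum_{k\ne i}h_{ik}^2\Big)^{1/2}\qquad\text{for all }i .
\end{equation}
For example, let $W$ be a symmetric Hadamard matrix and $H=\Id+c(n\log n)^{-1/2}W$ with $c$ small. Then (\ref{simple}) holds, although every ratio $\|g_i\|_1/h_{ii}$ has order $\sqrt{n/\log n}$.

\begin{remark}
The order $\sqrt{\log n}$ cannot be lowered, even if one only asks that the number of nonzero entries be monotone with probability bounded away from zero. Let $y$ be white Gaussian, and let $H$ be block diagonal with blocks $(1-2/r)\Id+(2/r)\mathbf 1\mathbf 1^T$ of size $r\ge8$. Then $\kappa\le4$ and $h_{ii}/\|g_i\|\ge\sqrt r/2$.

Apply Theorem~\ref{thm:lower}(b) to one block, with $v=\mathbf 1$, $R=\sqrt r$ and $\tau=1/2$. The count in that block drops somewhere with probability at least $e^{-Cr}$. The blocks are independent and almost surely share no breakpoint, so a drop in one block is a drop of the total count. With $\lceil re^{Cr}\rceil$ blocks this happens with probability at least $1-e^{-r}$, while $h_{ii}/\|g_i\|\ge c\sqrt{\log n}$.
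\end{remark}

Duan \emph{et al.} examined by simulation how often random dictionaries satisfy their condition. The two conditions can be compared through the block inversion identity
\begin{equation}\label{reg}
(g_i)_{-i}/h_{ii}=-(G_{-i,-i})^{-1}G_{-i,i},
\end{equation}
where $-i$ stands for all indices other than $i$. Let $A$ have i.i.d.\ centered sub-Gaussian entries of variance $1/m$, with $m\ge n$. With probability at least $1-2e^{-n}$ we have $\|G-\Id\|\le K\sqrt{n/m}$, where $K$ depends only on the law of $\sqrt m\,a_{11}$ \cite[Theorem 4.6.1]{Ver18}. When this bound is at most $1/2$, (\ref{l2}) and (\ref{reg}) give $\kappa\le3$ and $R(H)\ge\sqrt{m/n}/(2K)$. So order $n\log n$ rows suffice for (\ref{simple}).

In contrast, for Gaussian entries the vector (\ref{reg}) is distributed as a standard Gaussian vector of $\R^{n-1}$ divided by an independent $\chi_{m-n+2}$ variable. Hence, for fixed $\varepsilon>0$, DD fails with probability tending to one when $n\le m\le(2/\pi-\varepsilon)n^2$ and $n\to\infty$.

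\section{Connection with other conditions}\label{sec3}
\subsection{Connection with Donoho and Tsaig's condition}
Let $A$ now have any shape, with unit columns $a_j$ and coherence $\mu=\max_{i\ne j}|a_i^Ta_j|>0$. Let $y=A\tilde u$, where $\tilde u$ has $k$ nonzero entries. The \emph{$k$-step solution property} means that Homotopy reaches $\tilde u$ in at most $k$ steps. Donoho and Tsaig \cite{DT08} proved it for every such $\tilde u$ when $k\le(1+1/\mu)/2$. For Gaussian amplitudes on a well-conditioned support, the admissible sparsity is almost squared.

\begin{corollary}\label{cor:k}
Let $A$ be deterministic, and let $S$ be a set of $k$ indices with $\|A_S^TA_S-\Id\|\le1/2$. Let $\tilde u$ vanish outside $S$, with $\tilde u_S\sim\mathcal N(0,\Id)$. With probability at least $1-Cn^4\exp(-c/(\mu^2k))$, the solution of (\ref{lasso}) for $y=A\tilde u$ is unique and supported in $S$ for all $\lambda>0$, the path is monotone, and the $k$-step solution property holds.
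\end{corollary}
\begin{proof}
Consider the problem restricted to $A_S$, with $H=(A_S^TA_S)^{-1}$. It is $3$-regular. Put $R=1/(4\mu\sqrt k)$. By (\ref{reg}), $\|g_i\|\le2\mu\sqrt k\,h_{ii}$, so $H$ is $R$-dominant.

For $j\notin S$, the vector $\tilde g_j=HA_S^Ta_j$ has norm at most $2\mu\sqrt k$. It therefore splits as in Lemma~\ref{lem:split} with $h=1/2$. Add the resulting vectors $b_j$ to the family, so that $N=n$.

By (\ref{goal}), with the stated probability $B=1$ along the restricted path. That path is then monotone, and Lemma~\ref{lem:max} gives $|\tilde g_j^Tw|\le1/2$ at all its patterns. Since $\xi'=w$ and $\xi(0^+)=0$,
\[
|a_j^T(y-A_Su(\lambda))|=|\tilde g_j^T\xi(\lambda)|\le\lambda/2\qquad(j\notin S).
\]
So the restricted solution solves the full problem. All solutions share the same residual, so all are supported in $S$, and injectivity of $A_S$ gives uniqueness. The path tends to $\tilde u$ as $\lambda\to0$, and each step adds at least one index of $S$.
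\end{proof}

The failure probability is at most $1/n$ when $k\le c/(\mu^2\log n)$. Tropp \cite{Tro08} studied this range of sparsity for the conditioning of random supports and for recovery by $\ell_1$ minimization, which concerns the endpoint of the path. Corollary~\ref{cor:k} controls the entire path. For $k=n$, it replaces the requirement $\mu\le1/(2n-3)$ of \cite{Duan11} by $\mu\le c/\sqrt{n\log n}$, for well-conditioned dictionaries and most signals.

\subsection{Connection with the positive cone condition}
The positive cone condition \cite{EHJT04} asks that $\sigma_id_i(\sigma)>0$ for all $3^n$ patterns and all $i\in I$. Its nonstrict form is equivalent to DD \cite{Duan11,Duan12}. Theorem~\ref{thm:lower}(b) confirms that no weaker condition on a dictionary of full column rank makes the number of nonzero entries monotone for \emph{every} $y$. Inequality (\ref{main}) estimates how often a path actually meets a violating pattern.

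On the event used in Theorem~\ref{thm:upper}, Lemma~\ref{lem:max} also gives $\|\xi'(\lambda)\|_\infty\le1$ on every linear piece. This is the unit slope bound under which the strong rules of \cite{Strong12} discard no active variable. It is derived there from DD.

\section{Condition for penalties of total variation type}\label{sec4}
Let $D\in\R^{n\times m}$ have rank $n$, and consider
\begin{equation}\label{tv}
s(\lambda)=\argmin_{s\in\R^m}\Big\{\tfrac12\|y-s\|^2+\lambda\|Ds\|_1\Big\}.
\end{equation}
If $DD^T$ is DD, as it is for first differences, the number of nonzero entries of $Ds(\lambda)$ is monotone for every $y$ \cite{Duan11,TT11}. Our results cover the remaining operators.

\begin{theorem}
Let $y$ be white Gaussian, and let $H=DD^T$ have condition number at most $\kappa$. Then the conclusions of Theorems~\ref{thm:upper} and~\ref{thm:lower}, and hence (\ref{main}), hold for the path $u(\lambda)=Ds(\lambda)$.
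\end{theorem}
\begin{proof}
Optimality in (\ref{tv}) means that $s=y-D^T\xi$ with $\xi\in\lambda\,\partial\|u\|_1$ and $u=Ds$. Applying $D$ gives (\ref{kkt}) with $x=Dy$. So $u$ solves (\ref{lasso}) for $A=D^T(DD^T)^{-1}$, which is the reduction used in \cite{Duan11}. The covariance of $x$ is proportional to $H$, so the pair $(A,y)$ is $\kappa$-regular.
\end{proof}

\section{Conclusion}\label{sec5}
Diagonal dominance of the inverse Gram matrix is the endpoint of a scale of conditions that can be checked row by row. For bounded condition number, the negative logarithm of the probability of a nonmonotone path is comparable to the squared dominance radius, up to an additive term of order $\log n$. A radius of order $\sqrt{\log n}$ suffices for most observations, and this order is optimal. We have not optimized the constants or the power of $\kappa$. For ill-conditioned dictionaries with finite radius the upper bound may be uninformative, and observations with nonzero mean are not covered.

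\appendices
\section{Proof of Lemma~\ref{lem:ent}}
We condition on an auxiliary Gaussian observation under which the pattern has a determinantal law. The decoupling is of Hubbard--Stratonovich type, as used for spin systems by Bauerschmidt and Bodineau \cite{BB19}. The change of variables from the data to the solution and its subgradient appears in \cite{Zhou14}.

We need two lemmas that are known in substance, and we prove them in the form required. The first is contraction of entropy under the heat flow \cite{CCSW22,KO25}. The second is an analogue of Wu's inequality for Poisson processes \cite{Wu00} and a variant of the entropy contraction of \cite{CGM21}; its proof uses the localization method of \cite{CE22}.

\begin{lemma}\label{lem:heat}
Let $Z$ and $Z'$ be independent standard Gaussian vectors, let $V$ be an $L$-Lipschitz function of $Z$ with $L>0$, and let $\phi=V+Z'$. If $f=f(Z)$ lies between two positive constants, then
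\[
\Ent f\le(1+L^2)\,\E\Ent(f\mid\phi).
\]
\end{lemma}
\begin{proof}
Assume $\E f=1$. Let $\mu_t$ and $\nu_t$ be the laws of $V+\sqrt t\,Z'$ under $\Prob$ and under $f\,d\Prob$. Put $K(t)=\KL(\nu_t\|\mu_t)$, so that $K(t)\le\Ent f$. Both densities solve the heat equation, and de Bruijn's identity reads
\[
K'(t)=-\tfrac12\mathcal I(t),\qquad\mathcal I(t)=\int\Big\|\nabla\log\frac{d\nu_t}{d\mu_t}\Big\|^2d\nu_t .
\]
The law $\mu_t$ is the image of a standard Gaussian law under a $\sqrt{L^2+t}$-Lipschitz map. The Gaussian logarithmic Sobolev inequality \cite{Gross75} therefore gives $K(t)\le\frac12(L^2+t)\mathcal I(t)$. Thus $(L^2+t)K(t)$ is nonincreasing, and
\[
\Ent\E[f\mid\phi]=K(1)\le\frac{L^2}{1+L^2}\Ent f .
\]
The identity $\Ent f=\E\Ent(f\mid\phi)+\Ent\E[f\mid\phi]$ finishes the proof.
\end{proof}

\begin{lemma}\label{lem:det}
Let $G$ be positive definite, and let the random pattern $\sigma$ have law
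\begin{equation}\label{dpp}
\pi(\sigma)\propto\det G_{II}\prod_{i\in I}\alpha_{i,\sigma_i},\qquad\alpha_{i,\pm1}>0 .
\end{equation}
Then $\Ent f(\sigma)\le\E\sum_{k\in I}\Br(f(\sigma),f(\sigma^k))$ for every positive $f$.
\end{lemma}
\begin{proof}
Identify $\sigma$ with the set $S=\{(i,\sigma_i):i\in I\}$. Reveal each element of $S$ at an independent uniform time in $[0,1]$, and let $S_t$ be the set revealed by time $t$. Given the history up to $t<1$, with $S_t=T$, the law of $S$ is
\[
\pi_{t,T}(S)\propto\pi(S)(1-t)^{|S\setminus T|},\qquad S\supseteq T .
\]
Let $\bar f$ be the mean of $f$ under this law, and let $\nu=f\pi_{t,T}/\bar f$. Below, $e=(i,\pm1)$ ranges over the elements whose index does not occur in $T$. Let $\pi_e$ and $\nu_e$ be the probabilities of $\{e\in S\}$ under $\pi_{t,T}$ and $\nu$.

Let $G'$ be the Schur complement of $G$ after eliminating the indices of $T$. For positive numbers $v_e$, expansion in principal minors gives
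\[
\E_{\pi_{t,T}}\prod_{e\in S\setminus T}v_e\;\propto\;\det\Big((G')^{-1}+(1-t)\operatorname{diag}_i\big(\alpha_{i,1}v_{i,1}+\alpha_{i,-1}v_{i,-1}\big)\Big).
\]
The logarithm of the left side is therefore concave in $v$. At $v=\mathbf 1$ it has value $0$ and gradient $(\pi_e)_e$, so it is at most $\sum_e\pi_e(v_e-1)$. The variational formula for relative entropy, with $v_e=\nu_e/\pi_e$, yields
\begin{equation}\label{ei}
\KL(\nu\|\pi_{t,T})\ge\sum_e\nu_e\log v_e-\sum_e\pi_e(v_e-1)=\sum_e\Br(\nu_e,\pi_e).
\end{equation}

The process $S_t$ is a finite Markov chain that adds $e$ at rate $\pi_e/(1-t)$. At such a jump the martingale $\bar f$ is multiplied by $\nu_e/\pi_e$. Let
\[
K(t)=\E\Ent(f\mid S_t)=\E[f\log f]-\E[\bar f\log\bar f].
\]
Differentiating and using (\ref{ei}), we get
\[
-K'(t)=\E\sum_e\frac{\pi_e}{1-t}\Br\Big(\bar f\,\frac{\nu_e}{\pi_e},\bar f\Big)=\frac1{1-t}\,\E\Big[\bar f\sum_e\Br(\nu_e,\pi_e)\Big]\le\frac{K(t)}{1-t}.
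\]
So $K(t)/(1-t)$ is nondecreasing. Since $K(1)=0$, it follows that $\Ent f=K(0)\le-K'(1^-)$. As $t\to1$, the rate $\pi_e/(1-t)$ tends to $\pi(T\cup\{e\})/\pi(T)$. Hence
\[
-K'(1^-)=\sum_T\sum_e\pi(T\cup\{e\})\Br\big(f(T\cup\{e\}),f(T)\big),
\]
which is the stated bound.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:ent}}]
Put $z=u+\xi$. By (\ref{kkt}), $\xi_i$ is the projection of $z_i$ onto $[-\lambda,\lambda]$, and $u_i=z_i-\xi_i$. So $u_i$, $\xi_i$ and $\sigma_i$ are functions of $z_i$ alone. Since (\ref{kkt}) has exactly one solution, the map $z\mapsto x=u+H\xi$ is a piecewise affine bijection of $\R^n$. On the cell of a pattern, its Jacobian determinant is $\det H_{JJ}=\det H\,\det G_{II}$.

Let $\Phi=(u/\sqrt\kappa,\ \xi)\in\R^{2n}$. For two values of $x$, monotonicity of the subdifferential gives $\Delta u^T\Delta\xi\ge0$. By (\ref{norm}),
\[
\|\Delta x\|^2\ge\Delta x^TG\,\Delta x=\Delta u^TG\,\Delta u+2\Delta u^T\Delta\xi+\Delta\xi^TH\,\Delta\xi\ge\|\Delta\Phi\|^2 .
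\]
Moreover $x=Q\Phi$ with $Q=[\sqrt\kappa\,\Id\ \ H]$, and $\|Q\|^2\le2\kappa^2$. We may therefore define
\[
\Gamma=(2\kappa^2\Id-Q^T\Sigma^{-1}Q)^{1/2},\qquad\phi=\Gamma\Phi+Z',
\]
where $Z'$ is an independent standard Gaussian vector of $\R^{2n}$. As a function of the standard Gaussian vector $\Sigma^{-1/2}x$, the vector $\Gamma\Phi$ is $\sqrt{2\kappa^3}$-Lipschitz. Lemma~\ref{lem:heat} gives
\begin{equation}\label{cond}
\Ent f(\sigma)\le3\kappa^3\,\E\Ent(f(\sigma)\mid\phi).
\end{equation}

The conditional density of $z$ given $\phi$ is proportional to
\[
\det G_{II}\,\exp\Big(-\tfrac12\Phi^TQ^T\Sigma^{-1}Q\Phi-\tfrac12\|\phi-\Gamma\Phi\|^2\Big)\;\propto\;\det G_{II}\,\exp\big(-\kappa^2\|\Phi\|^2+\phi^T\Gamma\Phi\big).
\]
The last exponential is a product of positive integrable functions of the individual $z_i$. The cell of a pattern is a product of intervals. Integrating over it shows that the conditional law of $\sigma$ has the form (\ref{dpp}). Apply Lemma~\ref{lem:det} conditionally on $\phi$ and substitute in (\ref{cond}).
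\end{proof}

\section{Proof of Lemma~\ref{lem:path}}
\begin{proof}
We may assume $\varepsilon\le1$. We show that, with high probability, every pattern of the path appears on a fixed grid.

The vector $w$ minimizes $v^THv$ among the vectors $v$ that agree with $\sigma$ on $I$. Hence $\|w\|^2\le w^THw\le\kappa n$ and $\|d\|^2\le\kappa\,w^THw\le\kappa^2n$. With $z=u+\xi$ as above, each function $z_i(\lambda)\pm\lambda$ is therefore Lipschitz with constant $L=3\kappa\sqrt n$. Also $z(0^+)=x$. Put
\[
\eta=\varepsilon^{1/2},\qquad\Lambda=\varepsilon^{-1/6},\qquad\lambda_r=(2L+r)\eta\quad(0\le r\le\lceil\Lambda/\eta\rceil).
\]
There are at most $3\varepsilon^{-2/3}$ grid points.

The pattern is constant on $(0,\lambda_0]$ unless some $|x_i|\le L\lambda_0$. That event has probability at most $nL\lambda_0=18\kappa^2n^2\eta$. The pattern is zero for $\lambda\ge\Lambda$ unless $\|x\|>\Lambda$, which has probability at most $\kappa n/\Lambda^2$.

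Call $i$ \emph{critical} at $\lambda_r$ if $\big||z_i(\lambda_r)|-\lambda_r\big|\le L\eta$. On $[\lambda_r,\lambda_{r+1}]$, the entry $\sigma_i$ is constant if $i$ is not critical. It takes at most two values if $i$ is critical, because $\lambda_r\ge2L\eta$. So if at most one index is critical, at most two patterns occur on this interval. Each occupies a subinterval, and hence each appears at an endpoint.

To bound the probability of two critical indices, fix $\lambda_r$, a pair $T$ of indices, and a choice of threshold $\pm\lambda_r$ for each of them. Consider two values of $x$ that agree outside $T$. For $i\notin T$ we have $\Delta\xi_i(H\Delta\xi)_i=-\Delta\xi_i\Delta u_i\le0$. Consequently
\[
\|H\Delta\xi\|^2\le\kappa\,\Delta\xi^TH\Delta\xi\le\kappa\|\Delta\xi_T\|\,\|H\Delta\xi\|,
\]
and so
\[
\|\Delta x_T\|\le\|\Delta u_T\|+\kappa\|\Delta\xi_T\|\le2\kappa\|\Delta z_T\| .
\]
Given the other entries of $x$, the values of $x_T$ for which both indices lie within $L\eta$ of their chosen thresholds thus form a set of diameter at most $4\sqrt2\,\kappa L\eta$. The conditional density of $x_T$ is at most $1/(2\pi)$, so this set has probability at most $16\kappa^2L^2\eta^2$. Summing over at most $2n^2$ choices, two indices are critical at $\lambda_r$ with probability at most $288\kappa^4n^3\varepsilon$.

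Altogether, the path visits $\mathcal S$ with probability at most
\[
3\varepsilon^{-2/3}\big(\varepsilon+288\kappa^4n^3\varepsilon\big)+18\kappa^2n^2\varepsilon^{1/2}+\kappa n\,\varepsilon^{1/3}\le C\kappa^4n^3\varepsilon^{1/3}.\qedhere
\]
\end{proof}

\end{document}
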